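# Symmetric Sensitivity Bounds beyond Bounded Density Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributionally enhanced marginal sensitivity model (deMSM) confines two density ratios to intervals, one for the treatment and one for the outcome. Its sharp bounds of a potential outcome mean do not change when the two constraints are exchanged. We study how far the constraints can be relaxed without losing this symmetry. If both are replaced by bounds on the same $f$-divergence, with $f$ finite on $(0,\infty)$ and vanishing only at 1, symmetry always fails for some outcome distribution. Over binary outcomes alone, it holds for exactly one such divergence, Neyman's $\chi^2$. For superlinear $f$, the exchange can alter the worst-case bias by an arbitrarily large factor. Nevertheless, we construct two models that allow unbounded density ratios and whose sharp bounds depend only on the product of the two sensitivity parameters. The first keeps each ratio away from zero and gives finite bounds under a polynomial tail condition on the outcome. The second imposes no pointwise restriction and gives finite bounds for bounded outcomes.

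## 1 Introduction

Consider an observational study with covariates $X$, a binary treatment $T$, potential outcomes $(Y^0,Y^1)$ and observed outcome $Y=Y^T$. In the presence of an unmeasured confounder $U$, the mean $\mu^1=E(Y^1)$ can only be bounded. The marginal sensitivity model (MSM) does so through a pointwise bound on a density ratio (Tan, 2006; Dorn and Guo, 2023).

Zhang et al. (2025b) introduced deMSM, in which the $U$–$T$ and $U$–$Y^1$ associations are each restricted in this way. They proved that the two constraints reduce to a single implied MSM without loss of sharpness, and that the sharp bounds are symmetric in the two constraints. The symmetry puts the two parameters on a common scale, and underlies their suggestion of setting them equal.

Pointwise bounds exclude ordinary confounders, such as a normal variable in a logistic treatment model. For the treatment constraint, a common remedy is to bound an $f$-divergence or a second moment (Jin et al., 2022; Ishikawa et al., 2023; Zhang and Zhao, 2022). We ask whether the conclusions for deMSM survive such a relaxation, and obtain three answers.

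1. One constraint cannot be relaxed alone. Up to its boundary, a constraint exchangeable with every MSM constraint is an interval (Proposition 1).
2. No $f$-divergence, with $f$ finite on $(0,\infty)$ and vanishing only at 1, gives symmetric bounds for all outcomes. Neyman's $\chi^2$ is the only one that does so for binary outcomes, and it fails for three-valued outcomes (Proposition 2).
3. Bounded density ratios are not necessary. We give two models with unbounded ratios that retain both the reduction to one constraint and the symmetry (Propositions 3 and 4).

All results concern population bounds of one potential outcome mean. Proofs are in the Supplement.

## 2 Notations and related models

We condition on $X$ and suppress it. Write $P_1$ and $E_1$ for probability and expectation given $T=1$, and assume $E_1|Y|<\infty$. The unidentified part of $\mu^1$ is $\nu^1=E(Y^1\mid T=0)$. As in deMSM, assume that $(Y^0,Y^1)\perp T\mid U$ and that the density ratios

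$$
\lambda(U)=\frac{dP(U\mid T=0)}{dP(U\mid T=1)},\qquad \omega(Y^1,U)=\frac{dP(Y^1\mid U)}{dP(Y^1\mid T=1)}
$$

exist. They satisfy $E_1\lambda(U)=E_1\omega(Y,u)=E_1\omega(y,U)=1$. Conversely, any distribution of $U$ given $T=1$ and any nonnegative $(\lambda,\omega)$ with these normalizations are compatible with the observed data: draw $Y^0$ independently from $P(Y\mid T=0)$.

The density ratio of $Y^1$ between the untreated and the treated is $\lambda_1(y)=E_1\{\lambda(U)\omega(y,U)\}$. With $\eta(u)=E(Y^1\mid U=u)-E_1Y$, the confounding bias is

$$
\nu^1-E_1Y=\operatorname{Cov}_1\{\lambda_1(Y),Y\}=E_1\{\lambda(U)\eta(U)\}. \tag{1}
$$

We call a nonnegative random variable with mean 1 a *ratio*. A *constraint* is a nonempty class of ratios that is defined through their distributions and closed under conditional expectation. Closure means that coarsening a variable cannot strengthen an association, as in the transformation invariance of Frauen et al. (2023).

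For constraints $\mathcal A$ and $\mathcal B$, consider the model in which, under $P_1$,

$$
\lambda(U)\in\mathcal A,\qquad \omega(Y,u)\in\mathcal B\ \text{ for every }u. \tag{2}
$$

Let $\beta(\mathcal A,\mathcal B)$ be the supremum of (1) over compatible distributions that satisfy (2) and make $Y^1$ integrable. The sharp upper bound of $\nu^1$ is $E_1Y+\beta(\mathcal A,\mathcal B)$. Lower bounds follow by replacing $Y$ with $-Y$. We say that $\mathcal A$ and $\mathcal B$ are *exchangeable* at an outcome distribution if $\beta(\mathcal A,\mathcal B)=\beta(\mathcal B,\mathcal A)$.

Denote the minimized quantile loss by $L_\tau(W)=\min_qE\{\tau(W-q)_++(1-\tau)(q-W)_+\}$, taken under $P_1$ when $W=Y$. We use the standard identities

$$
L_\tau(W)=\int\min\{\tau P(W>t),(1-\tau)P(W\le t)\}\,dt=\max_{0\le v\le1,\ Ev=1-\tau}\operatorname{Cov}(W,v). \tag{3}
$$

The maximum is attained by a function of $W$ that selects its highest $1-\tau$ fraction.

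Let $\mathcal I[\Lambda_1,\Lambda_2]$ be the class of ratios with values in $[\Lambda_1,\Lambda_2]$. Then deMSM is (2) with two such classes. Zhang et al. (2025b, Proposition 1) show that

$$
\beta(\mathcal I[\Lambda_1,\Lambda_2],\mathcal I[\Gamma_1,\Gamma_2])=(\bar\Lambda_2-\bar\Lambda_1)L_{\bar\tau}(Y),
$$

where the implied parameters $(\bar\Lambda_1,\bar\Lambda_2,\bar\tau)$ are symmetric in the two intervals.

Symmetric formulas appeared earlier in the amplification of Rosenbaum and Silber (2009) and the bounding factor of Ding and VanderWeele (2016), both with worst-case parameters. The enhanced MSM (Zhang et al., 2025a) and the product bound of Chernozhukov et al. (2021) restrict the outcome through its conditional mean, so their two constraints are of different kinds. Strong data processing inequalities (Polyanskiy and Wu, 2017) describe how a given channel contracts a divergence. In (2) the channel from $U$ to $Y^1$ is unknown and is itself constrained.

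## 3 Limits of symmetry

### 3.1 Replacing one constraint

**Proposition 1 (Only intervals are exchangeable with MSM).** *Suppose that a constraint $\mathcal C$ is exchangeable with $\mathcal I[\Lambda^{-1},\Lambda]$ for every $\Lambda>1$ and every binary outcome distribution. Then there are $0\le\Gamma_1\le1\le\Gamma_2\le\infty$ such that $\mathcal C\subseteq\mathcal I[\Gamma_1,\Gamma_2]$, and $\mathcal C$ contains every ratio with values in a compact subinterval of $(\Gamma_1,\Gamma_2)$.*

A symmetric extension of deMSM must therefore change both constraints.

### 3.2 Replacing both constraints by divergence bounds

Let $f$ satisfy

$$
f\text{ is convex and finite on }(0,\infty),\qquad f(1)=0,\qquad f(t)>0\text{ for }t\ne1, \tag{4}
$$

with $f(0)=f(0+)\le\infty$. Adding a multiple of $t-1$ to $f$ does not change the divergence. Hence (4) covers total variation and the whole power divergence family, including Kullback–Leibler, Hellinger and both $\chi^2$ divergences. No smoothness is assumed.

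For $r,s>0$, put $\mathcal D_r=\{W:Ef(W)\le r\}$ and $\beta_f(r,s)=\beta(\mathcal D_r,\mathcal D_s)$.

**Proposition 2 (No divergence is symmetric).** *Let $f$ satisfy (4).*

*(i) If $f(t)/t\to\infty$ as $t\to\infty$, then for each $r$ the ratio $\beta_f(r,s)/\beta_f(s,r)$ is unbounded over $s$ and binary outcome distributions.*

*(ii) The identity $\beta_f(r,s)=\beta_f(s,r)$ holds for all $r,s$ and all binary outcome distributions if and only if $f$ is a positive multiple of Neyman's function $(t-1)^2/t$. For $f(t)=(t-1)^2/t$ and binary $Y$ with $P_1(Y=1)=p$, the sharp bounds of $\nu^1$ are the two roots of*

$$
(\nu-p)^2=\bar r\,\nu(1-\nu),\qquad \bar r=\frac{rs}{1+r+s}. \tag{5}
$$

*(iii) For Neyman's function, any $r$, and any finitely supported outcome with at least three values, $\beta_f(r,s)>\beta_f(s,r)$ for all sufficiently small $s$.*

*Consequently, no $f$ satisfying (4) gives symmetric sharp bounds for all outcomes with at most three values.*

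We make two remarks. First, by (i), no symmetric formula approximates the sharp bias within a constant factor under Kullback–Leibler or Pearson constraints. For Pearson's $f(t)=(t-1)^2$ and small $p$, Lemma S1 in the Supplement gives

$$
\beta_f(r,s)=r^{1/2}s^{1/4}p^{3/4}(1-p)^{1/4}.
$$

The two radii enter with different exponents.

Second, (5) has the form of the score interval of Wilson (1927). Neyman's constraints say that $E_1(1/\lambda)\le R=1+r$ and $E_1(1/\omega)\le S=1+s$, and then $1+\bar r=RS/(R+S-1)$. This is the expression for the bounding factor of Ding and VanderWeele (2016), with averages in place of maximal risk ratios.

## 4 Proposed sensitivity models and bounds

### 4.1 Spread model

For $0<\theta<1$ and $a,b\ge0$, define

$$
n_\theta(a,b)=\frac{(b-a)a^\theta}{b^\theta-a^\theta},\qquad n_\theta(a,a)=\frac a\theta,\qquad s_\theta(p)=n_\theta(p,1-p)-p.
$$

The function $s_\theta$ is concave, symmetric about $1/2$ and zero at the endpoints. For example, $s_{1/2}(p)=\sqrt{p(1-p)}$. The *spread constraint* bounds the dispersion of a ratio by its smallest value:

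$$
\mathcal S_\theta=\Big\{W:\int_0^\infty s_\theta\{P(W>t)\}\,dt\le\operatorname{ess\,inf}W\Big\}.
$$

The integral is a Lorentz-type measure of dispersion. Since $s_\theta(p)\sim p^\theta$ as $p\to0$, the class $\mathcal S_\theta$ contains ratios with Pareto tails of every index above $1/\theta$. Also $s_\theta\downarrow0$ as $\theta\uparrow1$. Hence any ratio that is bounded away from zero and has a finite moment of order above 1 belongs to some $\mathcal S_\theta$.

**Proposition 3 (Sharp bounds under the spread model).** *Let $\theta,\phi\in(0,1)$.*

*(i) Model (2) with $(\mathcal A,\mathcal B)=(\mathcal S_\theta,\mathcal S_\phi)$ implies $\lambda_1(Y)\in\mathcal S_{\theta\phi}$.*

*(ii) For every integrable outcome,*

$$
\beta(\mathcal S_\theta,\mathcal S_\phi)=\sup_{0<\tau<1}\frac{L_\tau(Y)}{n_{\theta\phi}(1-\tau,\tau)}. \tag{6}
$$

*This is also the sharp bound under $\lambda_1(Y)\in\mathcal S_{\theta\phi}$ alone, and it is approached with binary $U$. It is finite if and only if*

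$$
P_1(Y>t)=O\big(t^{-1/(1-\theta\phi)}\big). \tag{7}
$$

*(iii) Let $\mathcal A$ and $\mathcal B$ be any constraints containing ratios whose tail probabilities are at least $ct^{-1/\theta}$ and $ct^{-1/\phi}$, respectively, for some $c>0$ and all large $t$. Then $\beta(\mathcal A,\mathcal B)=\infty$ unless (7) holds.*

First, each term in (6) is an MSM bias bound at quantile level $\tau$. The sharp bound is thus an envelope of MSM bounds, computed from the same quantile losses.

Second, by (iii), the exponent in (7) cannot be lowered by any model of the form (2), symmetric or not, that admits the same Pareto tails.

### 4.2 Median model

The requirement that ratios stay away from zero can also be removed. For $0<\theta<1$, define

$$
\mathcal M_\theta=\{W:\min_cE|W-c|\le\theta\},
$$

which bounds the mean absolute deviation about the median. Every ratio with $P(W=0)<1/2$, including every log-normal ratio, belongs to some $\mathcal M_\theta$. Let $q_u$ be the $u$-quantile and $\bar y$ the essential supremum of $Y$ given $T=1$.

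**Proposition 4 (Sharp bounds under the median model).** *Let $\theta,\phi\in(0,1)$ and $\gamma=\theta\phi$. Model (2) with $(\mathcal M_\theta,\mathcal M_\phi)$ implies $\lambda_1(Y)\in\mathcal M_\gamma$. Under either this model or the implied constraint alone, the sharp upper bound of $\nu^1$ is*

$$
\bar y-(1-\gamma)\min_{0\le\alpha\le\gamma/(1+\gamma)}\frac1{1-2\alpha}\int_\alpha^1(\bar y-q_u)\,du \tag{8}
$$

*if $\bar y<\infty$, and is infinite otherwise.*

The centering matters. The mean absolute deviation about the mean, $E|W-1|$, is an $f$-divergence, and by Proposition 2 it is not symmetric even over binary outcomes.

## 5 Implications about deMSM

First, the symmetry argument for choosing equal sensitivity parameters does not carry over to the divergences in (4), apart from Neyman's $\chi^2$ with a binary outcome. It does carry over to the spread and median models.

Second, some deMSM bounds hold under much weaker assumptions. Take intervals $[\Lambda^{-1},\Lambda]$ and $[\Gamma^{-1},\Gamma]$. This deMSM is a submodel of the median model with $\theta=1-\Lambda^{-1}$ and $\phi=1-\Gamma^{-1}$, which are the shrinkage levels of Zhang et al. (2025b). For a binary outcome with $1/\{1+\min(\Lambda,\Gamma)\}\le p\le1/2$, both models give the sharp upper bound $p+\theta\phi(1-p)$.

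Lastly, the results apply to $\mu^0$ after relabeling the treatment, with the treatment constraint then placed on $1/\lambda$ given $T=0$. For the new models we have not established the simultaneous sharpness for $\mu^0$ and $\mu^1$ that holds under deMSM. Differences of the bounds are valid for the average treatment effect, but we do not claim that they are sharp.

---

# Supplementary Material

## I Additional bounds for general constraints

For a constraint $\mathcal C$ and $x,y\ge0$, define

$$
H_{\mathcal C}(x,y)=\sup\{E(Wg):W\in\mathcal C,\ Eg=0,\ -x\le g\le y\},
$$

$$
\Phi_{\mathcal C}(x,y)=\big(H_{\mathcal C}(y,x),\,H_{\mathcal C}(x,y)\big).
$$

The function $H_{\mathcal C}$ is nondecreasing, homogeneous of degree one and at most $y$. On $(0,\infty)^2$ it is therefore continuous, and either positive everywhere or identically zero.

For $x,y>0$ and $-x\le z\le y$, let $W_{x,y,z}$ equal $1+z/x$ with probability $x/(x+y)$ and $1-z/y$ otherwise.

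**Lemma S1.** *(a) The set $\{z\ge0:W_{x,y,z}\in\mathcal C\}$ is an interval with endpoints $0$ and $H_{\mathcal C}(x,y)$.*

*(b) For $0<p<1$, binary confounders yield*

$$
\beta(\mathcal A,\mathcal B)\ge H_{\mathcal A}\{\Phi_{\mathcal B}(p,1-p)\}\,\frac{L_{1-p}(Y)}{p(1-p)}. \tag{S1}
$$

*If $Y$ is Bernoulli$(p)$ given $T=1$, then $\beta(\mathcal A,\mathcal B)=H_{\mathcal A}\{\Phi_{\mathcal B}(p,1-p)\}$.*

**Proof.** (a) Given $(W,g)$, draw $G\in\{-x,y\}$ with $E(G\mid W,g)=g$. Then $E(W\mid G)$ lies in $\mathcal C$ and is distributed as some $W_{x,y,z}$, with $E(Wg)=E(WG)=z$. Conversely, $W_{x,y,z}$ achieves the value $z$ with a two-valued $g$. Conditioning on a noisy copy of $G$ shrinks $z$ by any factor in $[0,1]$.

(b) We may assume that $H_{\mathcal A}$ and $H_{\mathcal B}$ are positive, since otherwise (S1) is trivial. Take positive numbers $x'<H_{\mathcal B}(1-p,p)$, $y'<H_{\mathcal B}(p,1-p)$ and $z<H_{\mathcal A}(x',y')$. Let $v(Y)$ attain (3) for $\tau=1-p$. Let $U\in\{-x',y'\}$ have mean zero given $T=1$, and put

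$$
\lambda(u)=1+\frac{zu}{x'y'},\qquad \omega(y,u)=1+\frac{u\{v(y)-p\}}{p(1-p)}.
$$

Then $\lambda(U)$ is $W_{x',y',z}$. The two ratios $\omega(Y,u)$ are conditional expectations of $W_{1-p,p,x'}$ and $W_{p,1-p,y'}$. So (2) holds by (a). The bias is $zL_{1-p}(Y)/\{p(1-p)\}$, and taking limits gives (S1).

For Bernoulli $Y$, we have $L_{1-p}(Y)=p(1-p)$. Moreover, any feasible $\eta(U)$ has mean zero and lies in $[-H_{\mathcal B}(1-p,p),H_{\mathcal B}(p,1-p)]$. By (1), this gives the reverse inequality. ∎

By homogeneity, $\mathcal A$ and $\mathcal B$ are exchangeable at all binary outcome distributions if and only if

$$
\Phi_{\mathcal A}\circ\Phi_{\mathcal B}=\Phi_{\mathcal B}\circ\Phi_{\mathcal A}. \tag{S2}
$$

## II Proofs of main results

### II.1 Proof of Proposition 1

By Lemma S1(a), the map associated with $\mathcal I[\Lambda^{-1},\Lambda]$ is

$$
(x,y)\mapsto(1-\Lambda^{-1})\big(\min(x,\Lambda y),\ \min(y,\Lambda x)\big).
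$$

As $y\to\infty$, $\Phi_{\mathcal C}(1,y)$ increases to some $(c,d)\in[0,1]\times[0,\infty]$. Apply (S2) at $(1,y)$ with $y\ge\Lambda$, and let $y\to\infty$. We obtain

$$
\Phi_{\mathcal C}(1,\Lambda)=\big(\min(c,\Lambda d),\ \min(d,\Lambda c)\big)\qquad\text{for all }\Lambda>1.
$$

Thus $H_{\mathcal C}(x,y)=\min(dx,cy)$ for $x,y>0$.

For $W\in\mathcal C$ and an event $A$, the choices $g=\pm\{1_A-P(A)\}$ give $-cP(A)\le E\{(W-1)1_A\}\le dP(A)$. Hence $1-c\le W\le1+d$.

If $0<c'<c$ and $0<d'<d$, then $c'd'<H_{\mathcal C}(c',d')$. So $\mathcal C$ contains the ratio with the two values $1-c'$ and $1+d'$. Every ratio between these values is a conditional expectation of it. Take $\Gamma_1=1-c$ and $\Gamma_2=1+d$. ∎

### II.2 Proof of Proposition 2

Put $F(z)=f(1+z)$, and write $H_r,\Phi_r$ for the functions associated with $\mathcal D_r$. By Lemma S1(a),

$$
H_r(x,y)=\max\{z\in[0,y]:xF(z/x)+yF(-z/y)\le(x+y)r\}. \tag{S3}
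$$

This is positive. The inequality is an equality at the maximum whenever $H_r(x,y)<y$.

Let $j_+=F'(0+)\ge0$ and $j_-=-F'(0-)\ge0$. For $\sigma>0$, define $a(\sigma)$ and $b(\sigma)>0$ by

$$
a(\sigma)=\sup\{a\in[0,1):F(-a)+j_+a\le\sigma\},\qquad F\{b(\sigma)\}+j_-b(\sigma)=\sigma.
$$

As $w\to\infty$, the left sides of the inequality in (S3) at $(w,1)$ and $(1,w)$ converge pointwise to $F(-z)+j_+z$ and $F(z)+j_-z$. Both limits are strictly increasing. Therefore

$$
\Phi_s(1,w)\to\big(a(\sigma),b(\sigma)\big)\qquad\text{if }w\to\infty\text{ and }sw\to\sigma. \tag{S4}
$$

**Proof of (i).** Take $p=1/(1+w)$ and $s=1/w$, and let $w\to\infty$. By Lemma S1 and (S4),

$$
\beta_f(r,s)/p=H_r\{\Phi_s(1,w)\}\to H_r\{a(1),b(1)\}>0.
$$

Superlinearity and (S3) give $h_w:=H_r(1,w)=o(w)$. Since $H_r(w,1)\le1$, we have $\beta_f(s,r)/p\le H_s(1,h_w)$. This tends to zero because $F\{H_s(1,h_w)\}\le(1+h_w)/w\to0$.

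**Proof of (ii), sufficiency.** For $F(z)=z^2/(1+z)$, the inequality in (S3) reads $z^2\le r(x+z)(y-z)$. Put $\kappa=r/(1+r)$ and $(x',y')=\Phi_r(x,y)$. Then $-x'$ and $y'$ are the roots of $z^2-\kappa(y-x)z-\kappa xy$, so

$$
y'-x'=\kappa(y-x),\qquad x'y'=\kappa xy.
$$

A positive pair is determined by its difference and product. Composition therefore multiplies the values of $\kappa$, which gives $\Phi_r\circ\Phi_s=\Phi_{\bar r}$. This proves symmetry and (5).

**Proof of (ii), necessity.** Assume that all $\Phi_r$ commute. By (i), $\lim_{z\to\infty}F(z)/z$ is finite, and we rescale $f$ so that it equals 1. We first pass to rare outcomes, in the spirit of Koenigs' linearization at a fixed point, and then solve the resulting functional equation.

*Step 1: a functional equation.* For $0<\alpha<1$, put $r(\alpha)=\alpha+F(-\alpha)$. By (S3), as $w\to\infty$,

$$
H_{r(\alpha)}(w,1)\to1,\qquad H_{r(\alpha)}(1,w)/w\to\alpha.
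$$

Apply (S2) at $(1,w)$ with radii $r(\alpha)$ and $\sigma/w$. Using (S4) on both sides gives

$$
\Phi_{r(\alpha)}\{a(\sigma),b(\sigma)\}=\big(a(\alpha\sigma),b(\alpha\sigma)\big). \tag{S5}
$$

Write $m(\alpha)=H_{r(\alpha)}(1,1)$. Whenever $m(\alpha)<1$,

$$
F\{m(\alpha)\}+F\{-m(\alpha)\}=2r(\alpha). \tag{S6}
$$

Suppose that $j=j_++j_->0$. Then $a(\sigma)\sim b(\sigma)\sim\sigma/j$ as $\sigma\to0$, and (S5) gives $m(\alpha)=\alpha$. By (S6), $F(\alpha)\ge2\alpha$. This contradicts $F(\alpha)\le\alpha$, which follows from convexity and the scaling. Hence $F'(0)=0$.

Now fix $\sigma$ and write $a=a(\sigma)$, $b=b(\sigma)$. For nonzero $z\in(-a,b)$, put $\alpha=F(z)/\sigma\in(0,1)$. Then $z$ equals $b(\alpha\sigma)$ or $-a(\alpha\sigma)$. The corresponding coordinate of (S5), with equality in (S3), gives

$$
aF(z/a)+bF(-z/b)=(a+b)\big[F(z)/\sigma+F\{-F(z)/\sigma\}\big]. \tag{S7}
$$

*Step 2: behavior at zero.* As $z\to0$, the right side of (S7) is $\{K+o(1)\}F(z)$, where $K=(a+b)/\sigma>0$. Choose $\sigma=F(1)$, so that $b=1$. Put $F_e(z)=F(z)+F(-z)$ and $F_o(z)=F(z)-F(-z)$. Adding and subtracting (S7) at $\pm z$ yields

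$$
aF_e(z/a)=(K-1)F_e(z)+o\{F_e(z)\},\qquad aF_o(z/a)=(K+1)F_o(z)+o\{F_e(z)\}.
$$

The function $R=F_o/F_e$, which lies in $[-1,1]$, thus satisfies

$$
(K+1)R(z)=(K-1)R(z/a)+o(1).
$$

Since $|K-1|<K+1$, taking upper limits of absolute values shows that $R(z)\to0$. So $F(z)\sim F(-z)$. By convexity, $a(\sigma)/b(\sigma)\to1$ as $\sigma\to0$.

Dividing (S5) by $b(\sigma)$ now gives $m(\alpha)=\lim_{\sigma\to0}b(\alpha\sigma)/b(\sigma)$. Hence $m$ is multiplicative. It is also positive and nondecreasing, and tends to zero at zero. So $m(\alpha)=\alpha^{1/k}$ for some $k>0$. By (S6) and $r(\alpha)\sim\alpha$,

$$
F(z)\sim|z|^k\qquad(z\to0),
$$

and $k>1$ because $F'(0)=0$. Letting $z\to0$ in (S7), we obtain for every $\sigma$

$$
a^{1-k}+b^{1-k}=(a+b)/\sigma. \tag{S8}
$$

*Step 3: behavior at infinity.* Let $\sigma\to\infty$. Then $b/\sigma\to1$ and $\varepsilon:=1-a\to0$. Fix $z>0$ at which $F$ is differentiable. By (S8), equation (S7) can be written as

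$$
aF(z/a)-a^{1-k}F(z)=b^{1-k}F(z)+(a+b)F\{-F(z)/\sigma\}-bF(-z/b).
$$

Multiplying by $b^{k-1}$ and expanding gives

$$
\varepsilon b^{k-1}\{zF'(z)-kF(z)+o(1)\}=F(z)+F(z)^k-z^k+o(1).
$$

For large $z$, the quantity $zF'(z)-kF(z)$ is nonzero, since $zF'(z)/F(z)\to1<k$. Therefore $\varepsilon b^{k-1}$ has a finite limit $C\ge0$. At every positive point of differentiability,

$$
C\{zF'(z)-kF(z)\}=F(z)+F(z)^k-z^k. \tag{S9}
$$

Put $z=b(\sigma)$ in (S9), divide by $\sigma=F(b)$, and let $\sigma\to\infty$ with $b$ running through such points. The left side tends to $C(1-k)$. The right side equals $1-\{k+o(1)\}\sigma^{k-1}(b/\sigma-1)$. Thus

$$
\sigma^{k-1}(b/\sigma-1)\to\{1+(k-1)C\}/k.
$$

On the other hand, (S8) gives

$$
\begin{aligned}
\sigma^{k-1}(b/\sigma-1)&=\sigma^{k-1}(a^{1-k}-1)+(\sigma/b)^{k-1}-a\sigma^{k-2}\\
&=(k-1)C+1-a\sigma^{k-2}+o(1).
\end{aligned}
$$

So $\sigma^{k-2}$ tends to the finite positive number $(1-1/k)\{1+(k-1)C\}$. This forces $k=2$, and then $C=1$.

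*Step 4: solution.* Equation (S9) is now $zF'=3F+F^2-z^2$, which is also solved by $F_0(z)=z^2/(1+z)$. The locally Lipschitz function $D=F-F_0$ satisfies $zD'=(3+F+F_0)D$ almost everywhere on $(0,\infty)$. If $D$ were nonzero somewhere, $|D|$ would grow at least as fast as a multiple of $z^3$. Since $D=O(z)$, we have $F=F_0$ on $(0,\infty)$.

Finally, (S8) reads $\sigma=ab$. So $a=b/(1+b)$, which ranges over $(0,1)$, and $F(-a)=\sigma=a^2/(1-a)$. Hence $F=F_0$ everywhere.

**Proof of (iii).** Put $g=Y-E_1Y$, $V=E_1g^2$ and $\kappa=r/(1+r)$.

Let $U=\pm1$ with equal probabilities given $T=1$. Take $\lambda=1+\sqrt\kappa\,U$ and $\omega=1+tUg$. Then $E_1f(\lambda)=r$, and for each value of $U$, $E_1f(\omega)=t^2V+O(t^3)$. The bias is $\sqrt\kappa\,tV$. Hence

$$
\liminf_{s\to0}\beta_f(r,s)^2/s\ge\kappa V. \tag{S10}
$$

For the reverse order, consider any $\omega(Y)\in\mathcal D_r$, and put $\eta=E_1(\omega g)$. The Cauchy–Schwarz argument of Chapman and Robbins (1951) gives

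$$
\eta^2=\big[E_1\{(\omega-1)(g-\eta)\}\big]^2\le rE_1\{\omega(g-\eta)^2\},
$$

that is, $\eta^2\le\kappa E_1(\omega g^2)$. Equality requires $1/\omega$ to be a nonconstant affine function of $Y$. In that case $\omega$ is strictly convex on the convex hull of the support.

Averaging over $U$ gives $E_1\eta(U)^2\le\kappa V$. Equality is impossible, because an average of strictly convex functions cannot equal 1 at three points. The feasible vectors $\omega$ form a compact set, and so do the distributions on that set with mean $\mathbf 1$. Thus the supremum $V^*$ of $E_1\eta(U)^2$ is attained, and $V^*<\kappa V$.

If $\lambda(U)\in\mathcal D_s$, Cauchy–Schwarz gives $E_1|\lambda-1|\le\sqrt s$ and

$$
\big[E_1\{(\lambda-1)\eta\}\big]^2\le sE_1(\lambda\eta^2)\le s\big(V^*+\sqrt s\,\max g^2\big).
$$

So $\limsup_{s\to0}\beta_f(s,r)^2/s\le V^*<\kappa V$. Together with (S10), this proves (iii). ∎

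### II.3 Proof of Proposition 3

**Properties of $n_\theta$.** For $a,b>0$, the pair $(a',b')=(n_\phi(a,b),n_\phi(b,a))$ satisfies $b'-a'=b-a$ and $b'/a'=(b/a)^\phi$. Therefore

$$
n_\theta\{n_\phi(a,b),n_\phi(b,a)\}=n_{\theta\phi}(a,b). \tag{S11}
$$

The usual integral formula for $b^\theta$ gives

$$
G(b):=\frac1{n_\theta(1,b)}=\frac{\sin\pi\theta}{\pi}\int_0^\infty\frac{t^\theta\,dt}{(t+1)(t+b)}.
$$

By Cauchy–Schwarz, $GG''\ge2(G')^2$, so $n_\theta(1,\cdot)$ is concave. By homogeneity, $n_\theta$ is jointly concave. Being nonnegative, it is also nondecreasing in each argument.

For a mean-zero variable $Z$ that is bounded below, define

$$
\begin{aligned}
N_\theta(Z)&=\int_{\operatorname{ess\,inf}Z}^\infty n_\theta\{P(Z>t),P(Z\le t)\}\,dt\\
&=-\operatorname{ess\,inf}Z+\int s_\theta\{P(Z>t)\}\,dt.
\end{aligned}
$$

Then $W\in\mathcal S_\theta$ if and only if $N_\theta(W-1)\le1$.

Since $s_\theta$ is concave, symmetric and zero at the endpoints,

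$$
s_\theta(p)=\int_0^1\min\{\tau p,(1-\tau)(1-p)\}\,|s_\theta''(\tau)|\,d\tau.
$$

By (3), this gives a mixture representation of the type in Kusuoka (2001):

$$
N_\theta(Z)=-\operatorname{ess\,inf}Z+\int_0^1L_\tau(Z)\,|s_\theta''(\tau)|\,d\tau.
$$

Both $-\operatorname{ess\,inf}$ and $L_\tau$ are suprema of bounded linear functionals on $L^1$. By Fubini's theorem, for integrable families $Z_u$ and positive measures $\mu$,

$$
N_\theta\Big(\int Z_u\,d\mu(u)\Big)\le\int N_\theta(Z_u)\,d\mu(u). \tag{S12}
$$

For bounded $Z$ and $p_t=P(Z>t)$, the quantities $N_\phi(Z)$ and $N_\phi(-Z)$ are the integrals of $n_\phi(p_t,1-p_t)$ and $n_\phi(1-p_t,p_t)$ from $\operatorname{ess\,inf}Z$ to $\operatorname{ess\,sup}Z$. So (S11) and Jensen's inequality for the concave homogeneous function $n_\theta$ yield

$$
N_{\theta\phi}(Z)\le n_\theta\{N_\phi(Z),N_\phi(-Z)\}. \tag{S13}
$$

**Proof of (i).** Let $\pi_t=P_1\{\lambda(U)>t\}$ and

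$$
Z_t(y)=E_1\big[1\{\lambda(U)>t\}\{\omega(y,U)-1\}\big]=-E_1\big[1\{\lambda(U)\le t\}\{\omega(y,U)-1\}\big].
$$

The two expressions show that $-\pi_t\le Z_t\le1-\pi_t$. By (S12), they also show that $N_\phi(Z_t)\le\pi_t$ and $N_\phi(-Z_t)\le1-\pi_t$.

Since $\lambda_1-1=\int_{\operatorname{ess\,inf}\lambda}^\infty Z_t\,dt$, inequalities (S12) and (S13) give

$$
N_{\theta\phi}(\lambda_1-1)\le\int_{\operatorname{ess\,inf}\lambda}^\infty n_\theta(\pi_t,1-\pi_t)\,dt=N_\theta(\lambda-1)\le1.
$$

**Proof of (ii).** Let $S$ be the right side of (6). Suppose that $\lambda_1\in\mathcal S_{\theta\phi}$, and put $p_t=P_1(\lambda_1>t)$. If $S<\infty$, then (3) gives

$$
\operatorname{Cov}_1(\lambda_1,Y)=\int_{\operatorname{ess\,inf}\lambda_1}^\infty\operatorname{Cov}_1(1\{\lambda_1>t\},Y)\,dt\le S\int_{\operatorname{ess\,inf}\lambda_1}^\infty n_{\theta\phi}(p_t,1-p_t)\,dt\le S.
$$

Conversely, $N_\theta(W_{x,y,z}-1)=z\,n_\theta(x,y)/(xy)$, so $H_{\mathcal S_\theta}(x,y)=xy/n_\theta(x,y)$. With $a'=n_\phi(x,y)$ and $b'=n_\phi(y,x)$, it follows from (S11) that

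$$
\Phi_{\mathcal S_\phi}(x,y)=\frac{xy}{a'b'}\,(a',b'),\qquad H_{\mathcal S_\theta}\{\Phi_{\mathcal S_\phi}(x,y)\}=\frac{xy}{n_{\theta\phi}(x,y)}.
$$

Thus (S1) gives $\beta(\mathcal S_\theta,\mathcal S_\phi)\ge S$, using binary $U$.

For finiteness, $n_{\theta\phi}(p,1-p)$ is asymptotic to $p^{\theta\phi}$ as $p\to0$, and is bounded away from zero outside any neighborhood of $p=0$. So $S<\infty$ if and only if

$$
L_{1-p}(Y)=\int_{1-p}^1(q_u-E_1Y)\,du=O(p^{\theta\phi})\qquad(p\to0). \tag{S14}
$$

By monotonicity of quantiles, (S14) is equivalent to $q_{1-p}=O(p^{\theta\phi-1})$, which is (7).

**Proof of (iii).** Let $c$ denote positive constants that may differ. For small $p$, the tail assumptions and (3) give

$$
H_{\mathcal A}(p,1-p)\ge cp^{1-\theta},\qquad H_{\mathcal B}(p,1-p)\ge cp^{1-\phi}.
$$

Also $H_{\mathcal B}(1-p,p)\ge H_{\mathcal B}(p,p)=cp$. By homogeneity, $H_{\mathcal A}(x,y)\ge cx^{1-\theta}y^\theta$ when $x/y$ is small. By monotonicity,

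$$
H_{\mathcal A}\{\Phi_{\mathcal B}(p,1-p)\}\ge cp^{1-\theta}p^{\theta(1-\phi)}=cp^{1-\theta\phi}.
$$

If $\beta(\mathcal A,\mathcal B)<\infty$, then (S1) implies (S14), and hence (7). ∎

### II.4 Proof of Proposition 4

**Proof of the implied constraint.** By (3) with $\tau=1/2$,

$$
\min_cE|W-c|=\max\{E(Wg):Eg=0,\ |g|\le1\}.
$$

For any such $g(Y)$, the function $u\mapsto E_1\{\omega(Y,u)g(Y)\}$ has mean zero under $P_1$ and absolute value at most $\phi$. Hence $E_1(\lambda_1g)\le\theta\phi$, and $\lambda_1\in\mathcal M_\gamma$.

**Proof of validity.** Suppose that $\bar y<\infty$ and $E_1|\lambda_1-c|\le\gamma$. Then $c>0$ because $\gamma<1$. Put $v=(1-\lambda_1/c)_+\in[0,1]$ and $\alpha=E_1v$.

Since $E_1|\lambda_1-c|=1-c+2c\alpha$, we have $c(1-2\alpha)\ge1-\gamma$. Since $\lambda_1\ge c(1-v)$, we have $c(1-\alpha)\le1$. Together these imply $\alpha\le\gamma/(1+\gamma)$, and

$$
\bar y-\nu^1\ge cE_1\{(1-v)(\bar y-Y)\}\ge\frac{1-\gamma}{1-2\alpha}\int_\alpha^1(\bar y-q_u)\,du.
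$$

**Construction of the confounder.** Fix $0\le\alpha<\gamma/(1+\gamma)$, and put

$$
h=\frac{\alpha}{1-\alpha}<\gamma,\qquad x=\frac{\phi-h}{1-h}.
$$

Let $v(Y)\in[0,1]$ select the lowest $\alpha$ fraction of $Y$. For $y_0<\bar y$, let $J=1\{Y>y_0\}/P_1(Y>y_0)$. Let $U$ have four levels, with outcome ratios

$$
\omega_1=1-\phi+\frac{\phi v}{\alpha},\qquad \omega_2=\frac{1-v}{1-\alpha},\qquad \omega_3=(1-x)\omega_2+xJ,\qquad \omega_4=1-\delta(\omega_3-1).
$$

Level 1 is omitted if $\alpha=0$, and $\delta\in(0,1]$ is small enough that $\omega_4\ge0$.

The mean absolute deviations of $\omega_1,\omega_2,\omega_3$ about $1-\phi$, $1/(1-\alpha)$ and $(1-x)/(1-\alpha)$ are at most $\phi$, $h$ and $(1-x)h+x=\phi$, respectively. The minimal deviation of $\omega_4$ is $\delta$ times that of $\omega_3$. So all four ratios lie in $\mathcal M_\phi$.

Define $w$ by $w/(1-w)=h/\phi$, and take $0<a<a_0:=(\gamma-h)/(\phi-h)$. Give the levels the probabilities

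$$
\begin{aligned}
T=1:&\quad\Big((1-\varepsilon)w,\ (1-\varepsilon)(1-w),\ \frac{\varepsilon\delta}{1+\delta},\ \frac{\varepsilon}{1+\delta}\Big),\\
T=0:&\quad(0,\ 1-a,\ a,\ 0).
\end{aligned}
$$

The normalization $E_1\omega(y,U)=1$ holds because $w\omega_1+(1-w)\omega_2=1$ and $\delta\omega_3+\omega_4=1+\delta$. As $\varepsilon\to0$,

$$
E_1|\lambda(U)-\lambda(2)|\to a+(1-a)h/\phi<a_0+(1-a_0)h/\phi=\theta.
$$

Hence $\lambda(U)\in\mathcal M_\theta$ for small $\varepsilon$.

**Proof of sharpness.** The construction gives $\lambda_1=(1-ax)\omega_2+axJ$, and

$$
1-a_0x=\frac{1-\gamma}{1-h}=\frac{(1-\gamma)(1-\alpha)}{1-2\alpha}.
$$

Let $a\uparrow a_0$ and $y_0\uparrow\bar y$. If $\bar y=\infty$, then $\nu^1\to\infty$. Otherwise,

$$
\bar y-\nu^1\to\frac{1-\gamma}{1-2\alpha}\int_\alpha^1(\bar y-q_u)\,du.
$$

This limit is continuous in $\alpha$ on $[0,\gamma/(1+\gamma)]$. Taking its infimum over $\alpha$ gives (8). ∎
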